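# Link Scheduling in the Plane Under an Arbitrary Monotone Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link scheduling under the physical interference model when the path loss is an arbitrary non-increasing function of distance, supplied with the input. There are $n$ links in the plane, and the SINR threshold is at least one. For minimum length fractional scheduling and for maximum weight independent set of links, the three standard power settings behave very differently.

- Under linear power, we give a $(3+\varepsilon)$-approximation in quasi-polynomial time. Some constant ratio is NP-hard.
- Under uniform power, we give an $O(\log n)$-approximation in quasi-polynomial time. The ratio $(\log n)^{1/2-\varepsilon}$ is impossible in such time unless NP has quasi-polynomial algorithms.
- Under arbitrary power control, and under mean power, the ratio $n^{1-\varepsilon}$ is NP-hard even on a line.

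The last two statements also hold for integral scheduling with unit demands, where our ratio for linear power is $O(\log n)$. Our ratios do not depend on the path-loss function, the noise or the link lengths.

## I. Introduction

A wireless schedule must separate links in time so that every receiver hears its sender above the combined interference of the others. The problem Minimum Length Link Scheduling (ML$^2$S) asks for the shortest such schedule. Most approximation algorithms for it assume that a signal decays as $d^{-\kappa}$ over a distance $d$, for a constant $\kappa$. Distances may then be rounded by constant factors, and grid partitions and greedy rules depend on this freedom.

Many channels follow other laws. Absorption, for example, adds a factor that is exponential in the distance [2], and doubling a distance can then change a signal by an unbounded factor. Xu, Cao and Li [1] close their study of ML$^2$S with two questions. Are there constant approximations for uniform and for adjustable power? Can a more general path-loss model be handled?

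We address the two questions together, assuming only that the gain $g(d)$ does not increase with $d$. We consider the three settings of [1].

**Linear Transmission Power Control:** A link of length $\ell$ uses power proportional to $1/g(\ell)$. We also consider the intermediate assignments $g(\ell)^{-\tau}$ with $0<\tau<1$. The case $\tau=1/2$ is called mean power.

**Uniform Transmission Power Control:** All senders use the same power.

**Arbitrary Transmission Power Control:** The scheduler chooses the powers in each time-slot.

Our main contribution is the following classification. It applies to fractional scheduling (FML$^2$S) and to maximum weight independent set of links (MWIL). Here QP denotes deterministic quasi-polynomial time.

| Power | Ratio achieved in QP | Hardness ratio | Assumption |
|---|---|---|---|
| Linear | $3+\varepsilon$ | $1+\varepsilon_0$ | $\mathrm{P}\ne\mathrm{NP}$ |
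| Uniform | $O(\log n)$ | $(\log n)^{1/2-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{QP}$ |
| Arbitrary, or rational $0<\tau<1$ | $n$ (trivial) | $n^{1-\varepsilon}$ | $\mathrm{P}\ne\mathrm{NP}$ |

If $\mathrm{NP}\not\subseteq\mathrm{QP}$, all three lower bounds apply to quasi-polynomial algorithms, so the rows are strictly separated. The last two rows also hold for ML$^2$S, for which we obtain $O(\log n)$ under linear power.

Under uniform power, a *largest* independent set can still be approximated within an absolute constant in quasi-polynomial time. Scheduling is therefore harder to approximate than filling one time-slot. Our lower bounds construct $g$ along with the links, so they do not apply to a fixed power law.

Section II defines the model. Sections III, IV and V treat the three power settings, and Section VI treats fractional demands. Section VII discusses earlier work, and Section VIII concludes.

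## II. Network Model

Let $A=\{1,\dots,n\}$ be the set of links. Link $i$ has a sender $s_i$ and a receiver $r_i$ in the plane, at distance $\ell_i=\|s_ir_i\|>0$. A *path-loss function* is any non-increasing $g:(0,\infty)\to(0,\infty)$, with the convention $g(0)=\infty$. The input lists the coordinates and the gains $g_{ji}=g(\|s_jr_i\|)$. All finite input numbers are rational.

Let $\sigma\ge1$ be the SINR threshold and $\xi\ge0$ the noise. Given powers $P_i$, a set $I\subseteq A$ is *independent* if
$$P_ig_{ii}\ \ge\ \sigma\Big(\xi+\sum_{j\in I\setminus\{i\}}P_jg_{ji}\Big)\qquad\text{for all } i\in I .$$
The oblivious assignments are $P_i=P\,g(\ell_i)^{-\tau}$, where $\tau=0$ is uniform power and $\tau=1$ is linear power. As in [1], we assume $P_ig_{ii}>\sigma\xi$. Under arbitrary power control, a set is independent if some positive powers make it so.

We consider three problems.

- **ML$^2$S:** partition $A$ into the fewest independent sets.
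- **FML$^2$S:** given demands $d_i\ge 0$, assign durations of minimum total to independent sets so that each link $i$ is served for time $d_i$.
- **MWIL:** given weights $w_i\ge0$, find a heaviest independent set.

*Quasi-polynomial time* means $2^{(\log n)^{O(1)}}$ times a polynomial in the input length. Our algorithms are deterministic. Our lower bounds hold for every fixed $\sigma\ge1$, already with $\xi=0$.

**Complexity under general path loss:** Two of our reductions start from the following theorem of Khot [17], in the form stated in [18].

**Fact 1.** *For every sufficiently large constant $q$ there is a constant $\Delta$ for which the following is NP-hard. Given a graph of maximum degree at most $\Delta$, distinguish the case that it is $q$-colorable from the case that every stable set contains at most a fraction $\alpha=q^{-(\log q)/25}$ of its vertices.*

We say *stable* for graphs and *independent* for links. We may delete isolated vertices, since this preserves both cases.

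The next lemma lets a single function $g$ act as a different function for each link.

**Lemma 1.** *Suppose we are given rational "centers" $(X_i,Y_i)$ with $Y_i>0$ and rational "sites" $(x_j,y_j)$, for $i,j\in A$. Put*
$$D_i(j)=(X_i-x_j)^2+Y_iy_j .$$
*Let $M$ be a positive rational matrix such that $M_{ij}>M_{ij'}$ implies $D_i(j)<D_i(j')$. In polynomial time we can find points $c_i,p_j$ in the plane, a path-loss function $g$, and numbers $\lambda_i>0$ with $g(\|c_ip_j\|)=\lambda_iM_{ij}$. Each distance $\|c_ip_j\|$ is within one percent of $Y_i/2$.*

**Theorem 1.** *There is $\varepsilon_0>0$ such that, under linear power, FML$^2$S and MWIL are NP-hard to approximate within $1+\varepsilon_0$.*

Both statements are proved in the appendix.

## III. Linear Power Control

We work in a setting that will also serve for uniform power. A *radial system* gives each $j\in A$ a center $c_j$, a point $p_j$, and a non-increasing function $f_j:[0,\infty)\to[0,2]$ with $f_j(\|c_jp_j\|)\ge1$. Put
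$$a_{ji}=f_j(\|c_jp_i\|)\ \ (j\ne i),\qquad a_{ii}=0,\qquad a_J(i)=\sum_{j\in J}a_{ji}.$$
The *load* of a set $I$ is $\max_{i\in I}a_I(i)$.

For linear power, take $c_j=s_j$, $p_j=r_j$ and
$$f_j(d)=\min\Big\{2,\ \frac{g(d)}{g(\ell_j)\,(1/\sigma-\xi/P)}\Big\}.$$
A set is independent exactly when its load is at most $1$. If its load is at most $1+\varepsilon<2$, every link in it has SINR at least $\sigma/(1+\varepsilon)$.

The algorithm divides the links recursively. We first show that a solution can be cut so that the interference across the cut is dominated by the interference at a few of its own points.

**Lemma 2.** *For $0<\gamma<1$ there are $z=O(\gamma^{-3})$ and an enumerable family of $n^{O(z)}$ triples $(Z,C_1,C_2)$ of disjoint subsets of $A$ with the following property. For every set $S$ of load at most $1$ and positive weight, some triple satisfies, for $b=1,2$:*

*(a) $Z\subseteq S$ and $w(S\cap C_b)\le\frac23w(S)$;*

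*(b) $w(S\setminus(Z\cup C_1\cup C_2))\le\gamma\, w(S)$;*

*(c) $\sum_{j\in S\cap C_b}\ \max_{i\in C_{3-b}\cup Z}a_{ji}\le z$.*

*Proof.* Let $\eta$ be a small constant times $\gamma^{5/2}$. By the $\varepsilon$-net theorem [12], there is a nonempty $R\subseteq S$ of size $r=O(\eta^{-1}\log\eta^{-1})=O(\gamma^{-3})$ with this property: an open disk avoiding $\{p_i:i\in R\}$ contains points of $S$ of total weight at most $\eta\,w(S)$.

Fix a square $Q$ with all centers and points in its interior. Take the Voronoi diagram of $\{p_i:i\in R\}$ inside $Q$, and join each $p_i$ to the corners of its cell. This cuts $Q$ into $O(r)$ closed triangles. Two triangles are *adjacent* if they share a side, and the adjacency graph is planar.

For $j\in A$ let
$$V_j=\{x\in Q:\ \|xp_j\|<\|xp_i\|\text{ for all }i\in R\}.$$
Call $j$ *regular* if $c_j\in V_j$. Let $Z$ be the set of irregular links of $S$, and note that $R\subseteq Z$. Each $j\in Z\setminus R$ has $a_{ji}\ge1$ for some $i\in R$. Since $S$ has load at most $1$, we get $|Z|\le2r$. Take $z$ to be an upper bound on $2r$.

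For regular $j$, let $\mathcal T_j$ be the nonempty set of triangles that meet $V_j$. It is connected in the adjacency graph, because $V_j$ is convex and open in $Q$.

Each triangle belongs to $\mathcal T_j$ for links $j\in S$ of total weight at most $2\eta\,w(S)$. To see this, let its corners be $p_i,x,x'$ with $i\in R$. If it meets $V_j$, then the half-plane of points strictly closer to $p_j$ than to $p_i$ contains $x$ or $x'$. So $p_j$ lies in one of the two open disks centered at $x$ and $x'$ with $p_i$ on the boundary. Both disks avoid the points of $R$.

Place the weight of each regular $j\in S$ on one triangle of $\mathcal T_j$. The planar separator theorem [13] partitions the triangles into $T_0,T_1,T_2$ with $|T_0|=O(\sqrt r)$. No triangle of $T_1$ is adjacent to one of $T_2$, and each of these two parts has weight at most $\frac23w(S)$. Let $C_b$ consist of all regular $j\in A$ with $\mathcal T_j\subseteq T_b$. This gives (a).

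Every other regular link has a triangle in $T_0$. Those in $S$ weigh $O(\eta\sqrt r)\,w(S)\le\gamma\,w(S)$, which gives (b).

If $j\in C_b$ and $i\in C_{3-b}$, then $V_j\cap V_i=\emptyset$, so $c_j\notin V_i$. Hence some $i'\in R$ has $\|c_jp_{i'}\|\le\|c_jp_i\|$, and $a_{ji}\le a_{ji'}$. The sum in (c) is therefore at most $\sum_{i'\in Z}a_S(i')\le z$.

The family is obtained by enumerating $R$, a set $Z$ of at most $z$ irregular links, and the partition of the triangles. ∎

Property (c) allows the interference across the cut to be described by a small sample. For a nonnegative vector $v$, let $\|v\|$ be its largest entry. For a parameter $0<\delta<1$, define
$$v^{(h)}=v+\big((1+\delta)^h-1\big)\|v\|\,\mathbf 1 .$$
Then $(v^{(h-1)})^{(1)}=v^{(h)}$. Vector inequalities below are entrywise.

**Lemma 3.** *Given nonnegative vectors $v_1,\dots,v_n$ of dimension at most $n$, we can list $n^{O(\delta^{-2}\log n)}$ vectors so that, for every $J\subseteq A$, some listed $\varphi$ satisfies*
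$$\sum_{j\in J}v_j\le\varphi\le\sum_{j\in J}v_j^{(1)} .$$

*Proof.* Let $m=\sum_{j\in J}\|v_j\|$. If $m=0$, use $\varphi=0$. Otherwise some number $m'=k\|v_{j^*}\|$, with $k,j^*\in\{1,\dots,n\}$, lies in $[m,2m]$.

Consider the random vector that equals $m'v_j/\|v_j\|$ with probability $\|v_j\|/m'$ for $j\in J$, and equals zero otherwise. Its mean is $\sum_Jv_j$ and its entries lie in $[0,m']$. By Hoeffding's inequality, some average of $O(\delta^{-2}\log n)$ samples is within $\delta m'/4$ of the mean in every entry. Adding $(\delta m'/4)\mathbf 1$ gives the required $\varphi$. We list all choices of $m'$ and of the samples. ∎

Fix $0<\varepsilon<1/2$. Replace each $w_i$ by $\lfloor nw_i/(\varepsilon w_{\max})\rfloor$. A single link has load zero, so this loses at most a fraction $\varepsilon$ of the optimum. Choose $H=O(\log(n/\varepsilon))$ with $w(A)<(3/2)^H$. Set $\gamma=\varepsilon/H$, take $z$ from Lemma 2, and set $\delta=\gamma/(4Hz)$. Then
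$$\big((1+\delta)^h-1\big)z\le\gamma/2\qquad(h\le H).\tag{1}$$

A *budget* $(v,u)$ consists of nonnegative vectors $v_j$ for $j\in A$ and a vector $u$. A set $I$ is *valid* for a list $\mathcal B$ of budgets and capacities $\kappa_i$ if

- $\sum_{j\in I}v_j\le u$ for all $(v,u)\in\mathcal B$, and
- $a_I(i)\le\kappa_i$ for all $i\in I$.

**Algorithm 1: $\mathrm{Solve}(C,\mathcal B,\kappa,h)$.** If $h=0$, return $\emptyset$. Otherwise run steps 1–4 for every combination of choices.

1. Choose a triple $(Z,C_1,C_2)$ from Lemma 2 with $Z\subseteq C$.
2. For each $(v,u)\in\mathcal B$, choose $u_1$ from the list of Lemma 3 for the vectors $v_j^{(h-1)}$. Set $u_2=u-u_1-\sum_{j\in Z}v_j$.
3. For $b=1,2$, let $y_{b,j}=(a_{ji})_{i\in C_{3-b}\cup Z}$. Choose $\varphi_b$ from the list for the vectors $y_{b,j}^{(h-1)}$.
4. For $b=1,2$, compute $I_b=\mathrm{Solve}(C\cap C_b,\mathcal B_b,\kappa^b,h-1)$. Here $\mathcal B_b$ consists of all the budgets $(v,u_b)$ and the budget $(y_b,\varphi_b)$, and $\kappa^b_i=\kappa_i-a_Z(i)-\varphi_{3-b}(i)$.

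Return the heaviest valid set $Z\cup I_1\cup I_2$ found, or $\emptyset$ if there is none.

**Lemma 4.** *Let $h\le H$, and let $S\subseteq C$ have load at most $1$ and weight below $(3/2)^h$. Suppose that $\sum_{j\in S}v_j^{(h)}\le u$ for all $(v,u)\in\mathcal B$, and that $a_S(i)\le\kappa_i-h\gamma$ for all $i\in S$. Then Algorithm 1 returns a valid subset of $C$ of weight at least $(1-\gamma)^hw(S)$.*

*Proof.* We use induction on $h$. The hypotheses give $u\ge0$ for every budget, so the empty set is valid. This settles the case $w(S)=0$, which includes $h=0$ because the weights are integers.

Otherwise take the triple of Lemma 2 for $S$, and let $S_b=S\cap C_b$. By Lemma 3, the algorithm tries choices with
$$\sum_{S_1}v_j^{(h-1)}\le u_1\le\sum_{S_1}v_j^{(h)},\qquad \sum_{S_b}y_{b,j}^{(h-1)}\le\varphi_b\le\sum_{S_b}y_{b,j}^{(h)} .$$
For these choices, $u_2\ge\sum_{S_2}v_j^{(h-1)}$. By (1) and Lemma 2(c), we also have $\varphi_b(i)\le a_{S_b}(i)+\gamma/2$. Thus for $i\in S_b$,
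$$a_{S_b}(i)\le\kappa_i-h\gamma-a_Z(i)-a_{S_{3-b}}(i)\le\kappa_i^b-(h-1)\gamma .$$
So the induction hypothesis applies to $S_b$ in both recursive calls.

Let $I=Z\cup I_1\cup I_2$. It obeys $\mathcal B$ by the definition of $u_2$. For $i\in I_b$,
$$a_I(i)\le\kappa^b_i+a_Z(i)+\varphi_{3-b}(i)=\kappa_i .$$
For $i\in Z$,
$$a_I(i)\le a_Z(i)+\varphi_1(i)+\varphi_2(i)\le a_S(i)+\gamma\le\kappa_i .$$
Hence $I$ is valid. Finally, Lemma 2(b) gives $w(I)\ge(1-\gamma)^{h-1}w(Z\cup S_1\cup S_2)\ge(1-\gamma)^hw(S)$. ∎

Call the algorithm with $C=A$, no budgets, all capacities $1+\varepsilon$, and $h=H$. Every call has at most $H$ budgets, so it tries $2^{(\log n/\varepsilon)^{O(1)}}$ choices. The recursion depth is $H$. After rescaling $\varepsilon$, we obtain the following.

**Corollary 1.** *For fixed $\varepsilon>0$ and any radial system, we can find in quasi-polynomial time a set of load at most $1+\varepsilon$ whose weight is at least $1-\varepsilon$ times that of every set of load at most $1$.*

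To restore the exact threshold we use a known splitting lemma [15]. A proof is included in the appendix.

**Lemma 5.** *Let $L$ and the integer $k>2L$ be constants. For any nonnegative matrix $(a_{ji})$ with zero diagonal, a set of load at most $L$ can be split in polynomial time into $k$ sets of load at most $1$.*

**Theorem 2.** *Under linear power, for every path-loss function and fixed $\varepsilon>0$, the following can be computed in quasi-polynomial time:*

1. *a set with all SINRs at least $\sigma/(1+\varepsilon)$ and weight at least $1-\varepsilon$ times the optimum of MWIL;*
2. *a $(3+\varepsilon)$-approximation for MWIL;*
3. *an $O(\log n)$-approximation for ML$^2$S.*

*Proof.* The first claim is Corollary 1. For the second, apply Lemma 5 with $k=3$ and keep the heaviest part. For the third, repeatedly use the second claim with unit weights on the unscheduled links. Each time-slot removes a fraction $\Omega(1/\mathrm{OPT})$ of them. ∎

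## IV. Uniform Power Control

### A. Algorithm

Exchange the roles of senders and receivers. Take $c_j=r_j$, $p_j=s_j$ and
$$f_j(d)=\min\Big\{2,\ \frac{g(d)}{g(\ell_j)/\sigma-\xi/P}\Big\}.$$
This is a radial system. Now $I$ is independent exactly when $\sum_{i\in I}a_{ji}\le1$ for every $j\in I$. In other words, its load must be at most $1$ in the *transposed* matrix.

**Theorem 3.** *Under uniform power, for every path-loss function, a largest independent set can be approximated within an absolute constant in quasi-polynomial time. Both ML$^2$S and MWIL can be approximated within $O(\log n)$ in such time.*

*Proof.* Let $S$ be a largest independent set. The entries of the matrix within $S$ sum to at most $|S|$, so at least half of its links have $a_S(i)\le2$. Lemma 5 with $k=5$ gives a set of load at most $1$ and size at least $|S|/10$.

Corollary 1 therefore finds a set $I$ of load at most $6/5$ and size at least $2|S|/25$. At least half of the links $j\in I$ have $\sum_{i\in I}a_{ji}\le12/5$. Apply Lemma 5 to them with the transposed matrix and $k=5$. This gives an independent set of size at least $|S|/125$.

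The bound for ML$^2$S follows as in Theorem 2. For MWIL, discard weights below $w_{\max}/(2n)$ and group the rest by powers of two. Run the unweighted algorithm on each of the $O(\log n)$ groups and keep the best result. ∎

### B. Lower Bound

A receiver can tolerate a small group of nearby senders and still be disabled by a much larger group farther away. It can therefore test one group at each of $K$ scales of size. We use these tests to encode a graph that need not be planar.

Let $G$ be a graph from Fact 1 with $N$ vertices. Let $t\ge1$ and $K\ge2$ be integers.

A *key* is a $t$-tuple $u=(u[1],\dots,u[t])$ of vertices. We also regard keys as the integers $0,\dots,N^t-1$. For each vertex, fix a list of length $\Delta$ that consists of all its neighbors, with repetitions if needed.

A *move* is a triple $(h,i,v)$, where $1\le h\le t$, $1\le i\le\Delta$ and $v$ is a key. Applied to $u$, it produces the key $v$ with coordinate $h$ overwritten by the $i$-th neighbor of $u[h]$.

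For $1\le j\le K$, put
$$B=10N^t,\qquad F_j=12^jB^K,\qquad R_j=\frac{F_j}{3B^j}.$$
Each $R_j$ is a positive multiple of $4$.

A $0$-block is empty. A *$j$-block* consists of the following.

- It has $R_j$ copies of a $(j-1)$-block, called *rows* and numbered $1,\dots,R_j$. Let $\nu_j$ be one plus the total number of links in them.
- It has one *lane* $(m,u)$ for each integer $R_j/2<m\le R_j$ and each key $u$. The lane contains $2K^2\nu_j$ links for each sequence of $K-j$ moves. These links have *level* $j$.

The instance is one $K$-block. Each level multiplies the size by $B^{O(K)}$, so
$$2^K\le n\le 2^{O(K^2t\log N)}.\tag{2}$$

Consider a link of level $k$ whose lane has key $u$. Applying each of its moves to $u$ gives keys $v_{k+1},\dots,v_K$. Define its *offset* by
$$z=F_k+\sum_{j>k}v_jB^{j-1}\in[F_k,2F_k).$$
For each $j>k$, the link lies in some row $\rho$ of a unique $j$-block. It *watches* the lane $(\rho+\lfloor z/B^j\rfloor,\ v_j)$ of that block, if this lane exists. Since $2F_{j-1}=B^jR_j/2$, and by the base-$B$ expansion of $z$,
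$$0\le\frac z{B^j}<\frac{R_j}2,\qquad \frac z{B^j}-\Big\lfloor\frac z{B^j}\Big\rfloor\in\Big[\frac{v_j}B,\frac{v_j+0.1}B\Big].\tag{3}$$
Moreover, $\lfloor z/B^j\rfloor$ depends only on $k$ and $v_{j+1},\dots,v_K$.

The next lemma places this structure in the plane. It is proved in the appendix.

**Lemma 6.** *In time polynomial in $n$, we can find positions and a path-loss function such that all link lengths are within a factor of two and the following hold under uniform power.*

*(i) A set is independent if it avoids all lanes watched by its members.*

*(ii) An independent set contains at most a fraction $1/K$ of any lane watched by one of its members.*

We now bound the optimum in the two cases of Fact 1.

**Lemma 7.** *If $G$ is $q$-colorable, there is a schedule with $q^t$ time-slots.*

*Proof.* Color each link by the tuple of colors of the key of its lane. A move applied to $u$ produces a key with a different color tuple. Now apply Lemma 6(i). ∎

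**Lemma 8.** *There are link weights of total $1$, computable in time polynomial in $n$, with the following property. If every stable set of $G$ has at most $\alpha N$ vertices, then every independent set $I$ satisfies*
$$w(I)\le\alpha^t+\frac{2+tL}{K},\qquad\text{where } L=1+2t\Delta\ln K .$$

*Proof.* Let $\Gamma_K$ be the whole instance. For $j=K,\dots,2$, let $\Gamma_{j-1}$ be a uniformly random row of $\Gamma_j$, and let $\rho_j$ be its number. Choose $k$ uniformly from $\{1,\dots,K\}$, and then choose a uniformly random level-$k$ link of $\Gamma_k$. Its lane $(m,u)$ and its moves are uniform and independent. The weight of a link is the probability that it is chosen.

Call a lane *active* if more than a fraction $1/K$ of it lies in $I$. Let $\mu_j(v)$ be the fraction of active lanes among the level-$j$ lanes of $\Gamma_j$ with key $v$. Let $\mu_j(h,x)$ be the average of $\mu_j(v)$ over keys with $v[h]=x$. These numbers depend only on $\rho_K,\dots,\rho_{j+1}$.

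Given the rows, call the pair $(k,u)$ *light* if
$$\sum_{j>k}\mu_j(h,x)\le L-1\quad\text{for every $h$ and every neighbor $x$ of $u[h]$.}$$
We split the event that the chosen link lies in $I$ into three cases.

*Case 1: its lane is inactive.* This contributes at most $1/K$.

*Case 2: the pair $(k,u)$ is not light.* By Lemma 6(ii), a link of $I$ watches no active lane. Fix $k$ and $u$. For $j=K,\dots,k+1$, in this order, reveal $\rho_j$ and the move that produces $v_j$. Let $b_j$ be the conditional probability, just before step $j$, that the link watches an active lane of level $j$.

By (3), the number $\rho_j+\lfloor z/B^j\rfloor$ takes each value in $(R_j/2,R_j]$ with conditional probability $1/R_j$. Hence, for every $h$ and every neighbor $x$ of $u[h]$,
$$b_j=\tfrac12\,\mathbb E_{\text{move}}\big[\mu_j(v_j)\big]\ \ge\ \frac{\mu_j(h,x)}{2t\Delta}.$$
Since $(1-b)e^b\le1$, conditioning step by step gives
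$$\mathbb E\Big[\mathbf 1[\text{no watched lane is active}]\cdot e^{\sum_{j>k}b_j}\Big]\le1 .$$
A pair that is not light has $\sum_{j>k}b_j>\ln K$. So this case contributes at most $1/K$.

*Case 3: its lane is active and $(k,u)$ is light.* Fix all the rows. The conditional probability of this case is at most the average of $\mu_k(u)\,\mathbf 1[(k,u)\text{ is light}]$ over $k$ and $u$.

Let $\theta(h,x)$ be the largest $k$ with $\sum_{j\ge k}\mu_j(h,x)>L$, or $0$ if there is none. For each $h$, the pairs with $k>\theta(h,u[h])$ contribute at most
$$\frac1{KN}\sum_x\ \sum_{k>\theta(h,x)}\mu_k(h,x)\le\frac LK .$$
Every other light pair satisfies $\theta(h,u[h])\ge k>\theta(h,x)$ for all $h$ and all neighbors $x$ of $u[h]$. The second inequality uses lightness and $\mu_k(h,x)\le1$. Thus each $u[h]$ is a strict local maximum of $\theta(h,\cdot)$ on $G$. Strict local maxima form a stable set, so at most a fraction $\alpha^t$ of the keys qualify. This case contributes at most $tL/K+\alpha^t$. ∎

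**Theorem 4.** *Consider uniform power, with the path-loss function part of the input. Each of ML$^2$S, FML$^2$S and MWIL is NP-hard to approximate within any constant. For fixed $\varepsilon>0$, none has a quasi-polynomial $(\log n)^{1/2-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$. This holds even when all link lengths are within a factor of two.*

*Proof.* Fix an integer $C\ge2$. Choose $q$ in Fact 1 so that $\alpha\le q^{-C}$, and set $K=q^{Ct}$. Use unit demands and the weights of Lemma 8.

If $G$ is $q$-colorable, Lemma 7 gives a schedule of length $K^{1/C}$. One of its sets has weight at least $K^{-1/C}$. In the other case, every independent set has weight $O(\log^3K/K)$ by Lemma 8. Every fractional schedule then has length $\Omega(K/\log^3K)$. All three problems therefore have a gap of
$$\Omega\big(K^{1-1/C}/\log^3K\big).$$

For constant $t$, the reduction is polynomial by (2), and the gap can be made any constant.

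For the second claim, take the least $t$ with $K\ge(\log N)^C$. The reduction is then quasi-polynomial in $N$, and $\log n=O(K^{2+1/C}\log K)$. For large $C$ and $N$, the gap exceeds $(\log n)^{1/2-\varepsilon}$. ∎

## V. Arbitrary Power Control

Between uniform and linear power, the powers can cancel the dominant part of the path loss. What remains can encode any graph.

**Theorem 5.** *Fix $\varepsilon>0$ and a rational $\tau\in(0,1)$. With the path-loss function part of the input, ML$^2$S, FML$^2$S and MWIL are NP-hard to approximate within $n^{1-\varepsilon}$, even on a line. This holds both for the powers $P\,g(\ell_i)^{-\tau}$ and for arbitrary power control.*

*Proof.* Write $\tau=\lambda/(\lambda+\mu)$ with positive integers $\lambda,\mu$. Choose positive integers $x_1,\dots,x_n=O(n^3)$ so that the value
$$d_{ji}=\lambda x_j+\mu x_i$$
determines the set $\{i,j\}$. A greedy choice works. When a new number is added, each equation $d_{ji}=d_{j'i'}$ in which it has a nonzero coefficient excludes one value. If the new number occurs but cancels, the equation already forces $\{i,j\}=\{i',j'\}$.

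Let $G$ be a graph on $\{1,\dots,n\}$. Place $s_i$ at $-\lambda x_i$ and $r_i$ at $\mu x_i$, so that $\|s_jr_i\|=d_{ji}$. With $\Lambda=2\sigma n$, define
$$g(d_{ji})=\Lambda^{-d_{ji}}h_{ji},\qquad h_{ji}=\begin{cases}1&i=j,\\ 2&ij\in E(G),\\ 1/(\sigma n)&\text{otherwise.}\end{cases}$$
This is well defined. It is non-increasing, because the distances are integers and any two values of $h$ have ratio at most $\Lambda$. All numbers have polynomial bit length.

The oblivious power is $P_j=P\Lambda^{\lambda x_j}$, so $P_jg_{ji}=P\Lambda^{-\mu x_i}h_{ji}$. The SINR of $i$ in a set $I$ is therefore $1/\sum_{j\in I\setminus\{i\}}h_{ji}$. Hence every stable set of $G$ is independent.

Conversely, $d_{ij}+d_{ji}=d_{ii}+d_{jj}$. If adjacent $i$ and $j$ transmit together, then under any powers the product of their SINRs is at most
$$\frac{g_{ii}g_{jj}}{g_{ij}g_{ji}}=\frac14 .$$
So one of them fails. In both settings, the independent sets are exactly the stable sets of $G$.

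The maximum stable set and the chromatic number are NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ [19]. The fractional chromatic number is within a factor $1+\ln n$ of the chromatic number [20], so the same holds for it. ∎

## VI. Dealing with Fractional Demand

The lower bounds for FML$^2$S were proved above. For the upper bounds we use the standard reduction by approximate separation [16], in a form that also covers a relaxed threshold.

**Lemma 9.** *Let $\mathcal J$ be a family that contains the independent sets and is closed under subsets. Suppose that, for any weights, an algorithm returns a member of $\mathcal J$ with at least $1/\rho$ times the optimum weight of MWIL. Then polynomially many calls give a fractional schedule using sets of $\mathcal J$ whose length is at most $(1+\varepsilon)\rho$ times the optimum of FML$^2$S.*

*Proof.* The dual of FML$^2$S maximizes $d\cdot y$ over $y\ge0$, subject to $y(I)\le1$ for all independent $I$. For a target $T$, run the ellipsoid method with the constraints $y\in[0,1]^n$ and $d\cdot y\ge T$. At a point $y$ satisfying them, call the algorithm with weights $y$. If the returned set $J$ has $y(J)>1$, add the constraint $y(J)\le1$.

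If some call returns $y(J)\le1$, then $y/\rho$ is dual feasible, and the optimum is at least $T/\rho$. Otherwise the polynomially many constraints collected are infeasible. By duality, the corresponding sets and the singletons then cover the demands in total time at most $T$, and we find such a schedule by linear programming. Excess service is removed by passing to subsets. Binary search on $T$ completes the proof. ∎

Combining Lemma 9 with Theorems 2 and 3 gives the remaining entries of the table.

**Theorem 6.** *For every path-loss function and fixed $\varepsilon>0$, FML$^2$S can be approximated in quasi-polynomial time within $3+\varepsilon$ under linear power, and within $O(\log n)$ under uniform power. Under linear power, the ratio is $1+\varepsilon$ if the output may use the threshold $\sigma/(1+\varepsilon)$.*

## VII. Literature Review

For power-law path loss, scheduling was shown to be NP-hard in [3]. Constant approximations for a largest independent set are known for uniform power [4], for oblivious powers [5] and for power control [6]. They give $O(\log n)$ for scheduling. Tonoyan [7] obtained a constant ratio for scheduling with linear power, and Xu, Cao and Li [1] gave grid algorithms for integral and fractional demands. Halldórsson and Tonoyan [8] obtained an iterated-logarithmic ratio, in the spread of link lengths, for power control. These algorithms run in polynomial time, and their guarantees depend on the path-loss exponent.

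The closest work is that of Bodlaender and Halldórsson [9]. They transfer power-law results to general gains, at a cost that depends on a *metricity* parameter $\zeta$. For a largest independent set under uniform power, they obtain $\zeta^{O(1)}$ in spaces of bounded growth, and $O(\kappa^4)$ for the law $d^{-\kappa}$ in the plane. The parameter $\zeta$ is unbounded already for $g(d)=e^{-d}$. Theorems 2, 3 and 6 have no such dependence, at the price of quasi-polynomial time. Unrestricted gain matrices are known to encode arbitrary graphs (see [9]). Theorem 5 carries out that encoding with a monotone function on a line.

Recursion on separators of a sampled Voronoi diagram comes from approximation schemes for geometric packing [10], [11]. Lemma 2 adapts it to cumulative interference through property (c). Lemma 3 is the usual sampling argument for sparse approximation, as in [14]. The keys in Section IV are the standard disjunctive graph product. Mastrolilli and Svensson [18] earlier combined Fact 1 with gadgets at many scales, for shop scheduling.

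## VIII. Conclusions

When the path loss in the plane is only assumed to be monotone, the power setting determines how well links can be scheduled. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best quasi-polynomial ratio for fractional scheduling is constant under linear power, $(\log n)^{\Theta(1)}$ under uniform power, and nearly $n$ under power control.

Three questions remain open. The first is whether our algorithms can be made polynomial. The second is the correct exponent of $\log n$ for uniform power, which lies between $1/2$ and $1$. The third is whether integral scheduling under linear power has a constant ratio for every path-loss function.

## Appendix

### Proof of Lemma 1

Perturb the $Y_i$ slightly so that they are distinct and every strict inequality $D_i(j)<D_i(j')$ is preserved. For a small $\theta>0$, put
$$c_i=(\theta X_i,\ Y_i/2),\qquad p_j=(\theta x_j,\ -\theta^2y_j).$$
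Then
$$\|c_ip_j\|^2=Y_i^2/4+\theta^2D_i(j)+\theta^4y_j^2 .$$
For small enough $\theta$, the inequality $M_{ij}>M_{ij'}$ implies $\|c_ip_j\|<\|c_ip_{j'}\|$. Also, the distances from different centers lie in disjoint short intervals around the numbers $Y_i/2$. Polynomially many bits suffice for the perturbation and for $\theta$.

Order the centers by increasing $Y_i$, and let each $\lambda_i$ be the previous one times $\min M/\max M$. The values $g(\|c_ip_j\|)=\lambda_iM_{ij}$ are then consistent and non-increasing, both within each interval and across intervals. Extend $g$ monotonically to all distances. ∎

### Proof of Theorem 1

Take $G$ from Fact 1 with $\alpha\le1/(2q)$. Let it have $N$ vertices and $m$ edges. Create one link for each vertex, one for each edge, and one *anchor*, so that $n=N+m+1$.

In Lemma 1, take $Y_i=1$, $y_i=0$ and $X_i=x_i$. Place the vertices at $1,\dots,N$, edge $e\in\{1,\dots,m\}$ at $2N+e$, and the anchor at $2N+m+1$. Let $b_e=(10n)^{-e}$, and define $M$ as follows.

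- Diagonal entries are $\sigma$.
- From a vertex to another vertex, the entry is $1/(2n)$.
- From a vertex to edge $e$, it is $0.6\,b_e$ if the vertex is an end of $e$, and $b_e/(10n)$ otherwise.
- From the anchor to edge $e$, it is $1-b_e$.
- All other entries are $b_m/(10n)$.

Each row is a non-increasing function of $D_i$, so Lemma 1 applies. Use $c_i$ as senders and $p_i$ as receivers. Under linear power, $j$ succeeds in $I$ exactly when $\sum_{i\in I\setminus\{j\}}M_{ij}\le1$.

Vertices and the anchor always succeed. At edge $e$, the links other than the anchor and the two ends contribute at most $0.1\,b_e$. So $e$ fails exactly when the anchor and both of its ends transmit.

Give the vertices demand $1/q$ and all other links demand $1$. Give the anchor weight $1$ and all other links weight $1/N$. Let $W=1+m/N\le1+\Delta$.

If $G$ is $q$-colorable, each color class together with all edges and the anchor is independent. This gives a fractional schedule of length $1$ and an independent set of weight at least $W+1/q$.

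In the other case, a set without the anchor weighs at most $W$. An independent set with the anchor omits every edge spanned by its vertices. Deleting one end of each such edge leaves a stable set, so the number of its vertices minus the number of omitted edges is at most $\alpha N$. Its weight is thus at most $W+\alpha$. Since $\sum_i w_id_i=W+1/q$, every fractional schedule has length at least
$$\frac{W+1/q}{W+\alpha}\ \ge\ 1+\frac1{2q(\Delta+2)} .$$
The same gap holds for MWIL. ∎

### Proof of Lemma 5

Restrict the matrix to the given set, and fix $L'$ with $L<L'<k/2$. Add $(L'-L)/n$ to every entry. Then increase the diagonal until the new matrix $a'$ has $\sum_ja'_{ji}=L'$ for all $i$.

The matrix $a'/L'$ is stochastic, so there is a probability vector $\pi$ with $\sum_i\pi_ia'_{ji}=L'\pi_j$ for all $j$. This equation gives $\pi_j=\Omega(1/n)$. Give each pair $\{i,j\}$ the cost $\pi_ia'_{ji}+\pi_ja'_{ij}$. The pairs containing $i$ cost at most $2L'\pi_i$ in total.

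Start with any partition into $k$ classes. Suppose that $a_J(i)>1$ for a link $i$ in class $J$. Its pairs within $J$ then cost more than $\pi_i$, while its pairs to some class cost at most $(2L'/k)\pi_i$. Move $i$ to that class. The total cost within classes, which is at most $L'$, drops by $\Omega(1/n)$. The process therefore stops after $O(n)$ moves. ∎

### Proof of Lemma 6

We construct centers and sites for Lemma 1. Let $Y_0=8F_K$. A link with offset $z$ gets $Y=Y_0-z\in(6F_K,8F_K]$. By induction on $j$, we choose the coordinates $X,x,y$ in a $j$-block so that the following hold for each of its links $i$. Here "nearer" means a strictly smaller value of $D_i$.

- (P1) The site of $i$ is nearer than every other site of the block.
- (P2) If $i$ lies in a row, all sites of that row are nearer than all other sites of the block.
- (P3) If $i$ watches a lane of level $j$, all sites of that lane are nearer than all other level-$j$ sites of the block.

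Place row $\rho$ by applying
$$(X,x,y)\mapsto(\rho+\epsilon X,\ \rho+\epsilon x,\ \epsilon^2y)$$
to a $(j-1)$-block. This multiplies every value $D_i(i')$ within the row by $\epsilon^2$, so it preserves all comparisons made earlier.

Let $s=B^{-j}$. Give the links of lane $(m,v)$ distinct, equally spaced numbers $a$ in the interval $[m+v/B,\ m+(v+0.1)/B]$. A link with number $a$ and offset $z$ gets
$$X=a-sz,\qquad x=a-sY_0,\qquad y=2sa-s^2Y_0 .$$
Expanding the square shows that, for any center $(X,Y)$ with $Y=Y_0-z$, the level-$j$ site with number $a$ has
$$D=(X+sz-a)^2+sY(2X+sz).\tag{4}$$
We check the three properties in the limit $\epsilon\to0$.

Consider a link of level $j$. By (4), its own site is the unique nearest site of level $j$, with value $sY(2a-sz)$. This value is negative, because $2a<2R_j+1<3R_j\le sz$. The sites in the rows have nonnegative limiting values. So (P1) holds for this link.

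Now consider a link in row $\rho$. Its own row has limiting value $0$, and the other rows have limiting values at least $1$. The level-$j$ sites have limiting values at least $2sY\rho>0$. This gives (P2), and (P1) follows by induction.

If this link watches a lane of level $j$, then by (3) the limit of $X+sz$ lies in the interval of that lane. The limit is within $0.1/B$ of every number in that lane, and at least $0.9/B$ from every number in another lane. By (4), this gives (P3).

All the limiting comparisons are strict, so a small rational $\epsilon$ works. Each level multiplies the bit length by at most a constant and adds $O(\log n)$ bits. By (2), the final bit length $2^{O(K)}\log n$ is polynomial in $n$.

Whenever $i$ watches a lane of level $j$, let $T_{ij}$ be the largest value of $D_i$ on that lane. Put $M_{ii}=\sigma$, and for $i'\ne i$ put
$$M_{ii'}=\frac1{2n}+\sum_j\frac{\mathbf 1[D_i(i')\le T_{ij}]}{2K\nu_j},$$
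where $j$ ranges over the levels at which $i$ watches a lane. These entries are at most $1$ and are non-increasing in $D_i(i')$. Together with (P1), this shows that Lemma 1 applies.

Use $c_i$ as receivers and $p_i$ as senders. The range of the $Y_i$ keeps all link lengths within a factor of two. Under uniform power, $i$ succeeds in $I$ exactly when $\sum_{i'\in I\setminus\{i\}}M_{ii'}\le1$.

By (P2) at the levels above $j$, a site with $D_i(i')\le T_{ij}$ lies in the $j$-block of $i$. By (P3), it lies either in the watched lane or among the fewer than $\nu_j$ links in the rows of that block. If $I$ avoids the lanes watched by $i$, the sum is therefore at most $1/2+K\cdot\frac1{2K}=1$. This proves (i).

If $i$ succeeds, then $I$ contains at most $2K\nu_j$ links of the level-$j$ lane that $i$ watches. That lane has at least $2K^2\nu_j$ links. This proves (ii). ∎
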